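\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\R{{\mathbb{R}}}
\def\Z{{\mathcal{Z}}}
\def\C{{\mathcal{C}}}

\begin{document}

\title{\sf Lower Bounds on Auxiliary Variables for Gap-Free Semi-Lagrangian Duality in Binary Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic program in $n$ binary variables becomes convexifiable, and so has a gap-free semi-Lagrangian dual, once $n$ slack variables are added. We show that this number is asymptotically optimal among reformulations that keep the binary variables and have subexponentially many constraints, chosen independently of the objective. If such a reformulation has $k\le n-5\sqrt n-1$ auxiliary variables and is gap-free for every quadratic objective, then it has at least $(3/2)^{n-k-5\sqrt n}/(2n^2)$ inequality constraints. The auxiliary variables may be arbitrary nonnegative functions of the binary ones, and any number of quadratic equations is allowed. When all variables are affine functions of the binary ones, the threshold is exact: $2n$ nonnegative variables suffice with equations alone, whereas $2n-1$ require at least $2^{n/10-1}$ inequalities for $n\ge130$. The first bound also holds for robust binary quadratic programs with any fixed compact set of uncertain linear costs.

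\medskip
{\bf AMS Classification:} 90C20, 90C26, 90C09, 90C46
\end{abstract}

\section{Introduction}

We study continuous reformulations of the binary quadratic program
$$(P)\qquad \min\{f(x): x\in\{0,1\}^n\},$$
where $f$ is a quadratic function, that is, a polynomial of degree at most two. The reformulations are nonnegative quadratic programs
$$(P_F)\qquad \inf\{F(z): z\in\R^N_+,\ g_j(z)\le0,\ j=1,\dots,\ell\}$$
whose quadratic constraints do not depend on $f$. Their semi-Lagrangian duals \cite{B15} are
$$(D_F)\qquad \sup_{u\in\R^\ell_+}\Theta(u),\qquad \Theta(u):=\inf_{z\in\R^N_+}L(z,u),\qquad L(z,u):=F(z)+\sum_j u_jg_j(z).$$

Chieu, Jeyakumar and Li \cite{CJL} introduced a geometric property of $(P_F)$, called convexifiability, which implies $\inf(P_F)=\sup(D_F)$. They found it hidden in mixed binary quadratic programs that satisfy a recession condition and Burer's key assumption \cite{Bu09}. This assumption, called (RA) in \cite{CJL}, asks that the linear equations and nonnegativity imply $x_i\le1$ for every binary variable. For $(P)$ it is arranged by adding slack variables $s_i=1-x_i$, which doubles the dimension.

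That dimension is the expensive parameter, because $(D_F)$ is a linear program over the copositive matrices of order $N+1$ \cite{B15}. Each further constraint only adds a multiplier. It is therefore natural to try to replace the slack variables by valid inequalities, or by a smaller number of better chosen variables.

There is some reason to expect that this can be done. Bomze and Jarre \cite{BJ} examined the role of the key assumption. In the work closest to ours, Jarre \cite{J12} showed that the slack variables do not improve the semidefinite relaxation, and that their effect on the doubly nonnegative relaxation can be obtained from simple linear inequalities. The constraints of Burer's formulation can also be aggregated \cite{BCDL,KKT}.

The known lower bounds do not decide the question. Linear extended formulations of the Boolean quadric polytope have exponential size \cite{FMPTW,KW}, and semidefinite ones have superpolynomial size \cite{LRS}. These results do not carry over to the completely positive cone, for which order $2n+1$ is enough \cite{Bu09}. Counting dimensions gives only an order of about $n$, which is reached without any auxiliary variable. We know of no earlier lower bound on the trade-off between auxiliary variables and constraints.

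We prove that almost all of the slack variables are needed. Call a constraint a \emph{cut} if it is not tight at every lifted binary point. Thus equations are not counted. Our results concern reformulations that are gap-free for every quadratic objective (Definition~\ref{def:ref}).
\begin{itemize}
\item[(i)] Suppose that $z=(x,w)$, where the $k$ auxiliary variables $w$ are arbitrary nonnegative functions of $x$. If $k\le n-5\sqrt n-1$, then at least $(3/2)^{n-k-5\sqrt n}/(2n^2)$ cuts are needed (Theorem~\ref{thm:main}). So with polynomially many constraints the least possible $k$ is $n-O(\sqrt n)$, and with $2^{o(n)}$ constraints it is $n-o(n)$.

\item[(ii)] Suppose that $z$ is an affine function of $x$, which need not have $x$ among its coordinates. If $n\ge130$ and $N\le2n-1$, then at least $2^{n/10-1}$ cuts are needed (Theorem~\ref{thm:affine}). In particular, omitting a single slack variable costs exponentially many inequalities.

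\item[(iii)] Under the assumptions of (i), the same bound holds for robust binary quadratic programs, for every fixed compact set of uncertain linear costs (Theorem~\ref{thm:robust}).
\end{itemize}

The main step is a statement about faces of the completely positive cone (Proposition~\ref{prop:absorb}). With too few auxiliary variables, some lifted binary point lies in the face generated by its neighbours, so only a cut can separate it from them. The covering bound of Kaibel and Weltge \cite{KW} then counts the cuts. We construct primal points throughout, since the dual optimum need not be attained even for Burer's formulation \cite{CDX}.

Section 2 defines the reformulations and gives a criterion for a duality gap. Sections 3, 4 and 5 prove (i), (ii) and (iii). Section 6 records two known facts and the link with completely positive relaxations. Section 7 lists what remains open.

\section{Reformulations of Binary QPs and Duality Gaps}

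We write $e$ for the vector of ones, $e_i$ for the unit vectors, $1_S$ for the indicator vector of a set $S$, and $[n]=\{1,\dots,n\}$. The completely positive cone $\C$ consists of the finite sums of matrices $yy^T$ with $y\ge0$.

\begin{definition}[{\bf Gap-free reformulation}]\label{def:ref}
A \emph{reformulation} of $\{0,1\}^n$ consists of quadratic functions $g_1,\dots,g_\ell$ on $\R^N$ and a map $z:\{0,1\}^n\to\R^N_+$ such that $g_j(z(x))\le0$ for all $j$ and $x$. The constraint $g_j$ is a \emph{cut} if $g_j(z(x))<0$ for some $x$.

The reformulation is \emph{gap-free} if for every quadratic function $f$ on $\R^n$ there is a quadratic function $F$ on $\R^N$ with
$$F(z(x))=f(x)\ \text{ for all }x\in\{0,1\}^n,\qquad \sup(D_F)=\min(P).$$
It \emph{keeps the variables}, and has $k=N-n$ auxiliary variables, if $z(x)=(x,w(x))$. It is \emph{affine} if $z$ is the restriction of an affine map.
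\end{definition}

This covers hidden convexifiability in the sense of \cite{CJL}. Suppose that the feasible set of $(P_F)$ in the variables $(x,w)$ projects onto $\{0,1\}^n$, and that the program with objective $F(x,w)=f(x)$ is convexifiable for every $f$. Choose any feasible point $z(x)$ above each binary $x$. By \cite[Theorem 2.1]{CJL}, the result is a gap-free reformulation.

The constraints must be independent of $f$ for the question to have content. Otherwise the single constraint $\min(P)-f(x)\le0$ would close the gap.

\begin{example}[{\bf Slack variables and no cuts}]\label{ex:slack}
Let $z(x)=(x,e-x)$. Impose on $(x,s)$ the equations $x_i+s_i=1$, $(x_i+s_i)^2=1$ and $x_i^2=x_i$, each written as two inequalities. Assumption (RA) holds, and the linear equations define a bounded subset of the orthant. By \cite[Theorem 3.1]{CJL}, this reformulation is gap-free. It is affine, keeps the variables, has $k=n$, and has no cuts.
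\end{example}

\begin{example}[{\bf Cuts and no slack variables}]\label{ex:cuts}
Let $z(x)=x$. The equations $x_i^2=x_i$ alone leave a gap. For $n=2$, give the points $(\frac12,\frac32)$, $(1,\frac12)$ and $(\frac32,1)$ the weights $\frac3{13}$, $\frac9{13}$ and $\frac1{13}$. Both functions $x_i^2-x_i$ then have mean zero, and $f=(1-x_1)(1-x_2)$ has mean $-\frac3{52}$. Hence $\sup(D_f)\le-\frac3{52}<0=\min(P)$.

Now add all facet inequalities of the Boolean quadric polytope, the convex hull of the vectors $(x_ix_j)_{i\le j}$ with $x$ binary. By linear programming duality, the reformulation becomes gap-free. So $k=0$ is possible if the number of cuts is unrestricted.
\end{example}

\begin{definition}[{\bf Absorption}]
A vector $y\ge0$ is \emph{absorbed} by a finite nonempty family $(y_S)_{S\in\Z}$ of nonnegative vectors if
$$\sum_{S\in\Z}y_Sy_S^T-\eta\,yy^T\in\C\quad\text{for some }\eta>0.$$
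\end{definition}

The inclusion persists when $\eta$ is decreased or the family is enlarged.

Given a reformulation, we index binary points by their sets of zeros. For $S\subseteq[n]$ put
$$x_S:=e-1_S,\qquad z_S:=z(x_S),\qquad y_S:=(z_S,1)\in\R^{N+1}_+.$$

\begin{lemma}[{\bf Absorbed points need cuts}]\label{lem:gap}
Suppose that $y_U$ is absorbed by $(y_S)_{S\in\Z}$.
\begin{itemize}
\item[(a)] Assume that every constraint vanishing at all $z_S$, $S\in\Z$, also vanishes at $z_U$. Then there is $\eta\in(0,1)$ such that, for every quadratic $F$,
\begin{equation}\label{eq:gap}
(|\Z|-\eta)\sup(D_F)\le\sum_{S\in\Z}F(z_S)-\eta F(z_U).
\end{equation}
\item[(b)] Assume that the reformulation is gap-free, that $\Z=\{S:f(x_S)=0\}$ for a quadratic $f$ which is nonnegative on $\{0,1\}^n$, and that $U\notin\Z$. Then some cut vanishes at all $z_S$, $S\in\Z$, but not at $z_U$.
\end{itemize}
\end{lemma}

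\begin{proof}
(a) For each $j$, either $\sum_{S\in\Z}g_j(z_S)<0$, or this sum and $g_j(z_U)$ both vanish. So for some $\eta\in(0,1)$,
\begin{equation}\label{eq:Y}
Y_\eta:=\sum_{S\in\Z}y_Sy_S^T-\eta y_Uy_U^T\in\C,\qquad \sum_{S\in\Z}g_j(z_S)-\eta g_j(z_U)\le0\ \text{ for all }j.
\end{equation}
Let $u\ge0$ with $\Theta(u)$ finite, and write $L(z,u)-\Theta(u)=(z,1)^TQ(z,1)$ with $Q$ symmetric. Then $y^TQy\ge0$ for every $y\ge0$ with positive last coordinate, and by continuity for every $y\ge0$. Therefore
$$0\le{\rm Tr}(QY_\eta)\le\sum_{S\in\Z}F(z_S)-\eta F(z_U)-(|\Z|-\eta)\Theta(u).$$
Taking the supremum over $u$ gives \eqref{eq:gap}.

(b) If there were no such cut, then (a) would apply to the function $F$ associated with $f$. This would give $0\le-\eta f(x_U)<0$.
\end{proof}

\section{Hidden Convexifiability with Few Auxiliary Variables}

We first produce absorbed points in a local setting. Let $E$ be a set of $m$ elements. For each $S\subseteq E$ with $|S|\le2$, let
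\begin{equation}\label{eq:local}
y_S=(a_S,v_S),\qquad a_S=e-1_S\in\R^E,
\end{equation}
where the $v_S$ are arbitrary nonnegative vectors of a common length with last coordinate $1$. Let $K$ be the dimension of their span. For $d\in\R^E$ write $\hat d=(d,0)$. For a matrix $H$ indexed by $E$, let $\hat H$ be $H$ padded with zeros in the same way.

Fix a family $\Z$ of such sets $S$ with $\emptyset\in\Z$. The next definition describes motions of the points $a_S$ that respect nonnegativity, preserve the mixed moments with $v$, and decrease the second moment.

\begin{definition}[{\bf Contractions and free sets}]
A \emph{contraction} of $\Z$ is a family $d=(d_S)_{S\in\Z}$ of vectors in $\R^E$ such that
\begin{itemize}
\item[(C1)] $(d_S)_c\ge0$ whenever $c\in S$;
\item[(C2)] $\sum_Sd_Sv_S^T=0$;
\item[(C3)] $H(d):=-\sum_S(a_Sd_S^T+d_Sa_S^T)$ is positive semidefinite, and its range contains every $d_S$.
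\end{itemize}
An \emph{incidence} is a couple $(S,c)$ with $c\in S\in\Z$. It is \emph{free} if $(d_S)_c>0$ for some contraction $d$, and \emph{blocked} otherwise. A set $S\in\Z$ is \emph{free} if it has no blocked incidence. We put
$$X(\Z):={\rm span}\{y_S:S\in\Z\text{ is free}\}.$$
\end{definition}

The range of a sum of positive semidefinite matrices is the sum of their ranges, so the contractions form a convex cone. Adding finitely many of them gives a contraction $d^*$ that is positive at every free incidence and for which
$$\Lambda:={\rm range}\,H(d^*)$$
contains the range of every $H(d)$.

A contraction of a subfamily extends by zeros to a contraction of $\Z$. Hence
\begin{equation}\label{eq:mono}
X(\Z')\subseteq X(\Z)\quad\text{whenever }\emptyset\in\Z'\subseteq\Z.
\end{equation}

\begin{lemma}[{\bf Dependencies give contractions}]\label{lem:dep}
Suppose that $\sum_{S\in\Z}\alpha_Sv_S=0$, and put $\lambda:=\sum_S\alpha_S1_S$. Then $\lambda=-\sum_S\alpha_Sa_S$. If $\alpha_S\lambda_c\ge0$ at every blocked incidence $(S,c)$, then $\lambda\in\Lambda$, and $\alpha_S\lambda_c=0$ at every blocked incidence.
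\end{lemma}

\begin{proof}
The last coordinate gives $\sum_S\alpha_S=0$, which proves the first claim. Put $d_S:=\alpha_S\lambda+td_S^*$. For large $t>0$, (C1) holds at the free incidences, and it holds at the blocked ones by assumption. Condition (C2) is immediate. Finally, $H(d)=2\lambda\lambda^T+tH(d^*)$ has range $\R\lambda+\Lambda$, so (C3) holds.

Thus $d$ is a contraction. It follows that $\lambda\in\Lambda$. Since both $d$ and $d^*$ vanish at blocked incidences, so does $\alpha_S\lambda_c$.
\end{proof}

The last step of the next proof spreads a small positive semidefinite matrix around a positive vector. This device is familiar from the description of the interior of $\C$; see \cite{DS}.

\begin{lemma}[{\bf Feasible directions}]\label{lem:dir}
Let $Y:=\sum_{S\in\Z}y_Sy_S^T$. Let $\Delta$ be a symmetric matrix whose range lies in $X(\Z)$ and whose principal block on the $v$-coordinates is zero. Then $Y+\eta\Delta\in\C$ for all small $\eta>0$.
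\end{lemma}

\begin{proof}
Let $X_0$ consist of the vectors in $X(\Z)$ with zero $v$-part. Lemma~\ref{lem:dep}, applied to coefficients supported on free sets, shows that $X_0\subseteq\{\hat\lambda:\lambda\in\Lambda\}$.

Extend a basis $b_1,\dots,b_r$ of $X_0$ to a basis $(b_i)$ of $X(\Z)$, and write $\Delta=\sum\delta_{ij}b_ib_j^T$ with $\delta_{ij}=\delta_{ji}$. The $v$-parts of the $b_i$ with $i>r$ are linearly independent. So the assumption on $\Delta$ gives $\delta_{ij}=0$ for $i,j>r$. Consequently
$$\Delta=\sum_{S\in\Z}\big(y_S\hat\lambda_S^T+\hat\lambda_Sy_S^T\big),$$
where $\lambda_S\in\Lambda$, and $\lambda_S=0$ unless $S$ is free.

Fix $t>0$ so large that the vectors $h_S:=\lambda_S+td_S^*\in\Lambda$ satisfy (C1). Then $\tilde y_S:=y_S+\eta\hat h_S$ is nonnegative for small $\eta>0$. Expanding, and using (C2) for $d^*$, we obtain
$$Y+\eta\Delta=\sum_{S\in\Z}\tilde y_S\tilde y_S^T+\hat G,\qquad G:=\eta tH(d^*)-\eta^2\sum_{S\in\Z}h_Sh_S^T.$$
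All $h_S$ lie in the range of $H(d^*)$, so $G$ is positive semidefinite for small $\eta$. Write $G=\sum_{i=1}^mq_iq_i^T$, where $\|q_i\|=O(\sqrt\eta)$. Then
$$\tilde y_\emptyset\tilde y_\emptyset^T+\hat G=\frac1{2m}\sum_{i=1}^m\sum_{\pm}\big(\tilde y_\emptyset\pm\sqrt m\,\hat q_i\big)\big(\tilde y_\emptyset\pm\sqrt m\,\hat q_i\big)^T.$$
Since $a_\emptyset=e$, the vectors on the right are nonnegative for small $\eta$.
\end{proof}

We next show that blocked incidences use up dimensions of the $v$-space. A two-element set will be called a \emph{pair}.

\begin{lemma}[{\bf Many free pairs}]\label{lem:count}
Suppose that $K\le m-5\sqrt m$. Let $\Z$ contain $\emptyset$, all singletons, and all but at most $2m$ pairs. Then the matrices $v_Sv_S^T$, indexed by the free pairs $S$ of $\Z$, are linearly dependent.
\end{lemma}

\begin{proof}
Put $s=\sqrt m$. We construct a partition $E=I\cup J\cup R$, starting from $I=E$. For $r\in I$ let
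$$\Gamma(r):=\{c\in I\setminus\{r\}:\{r,c\}\in\Z\text{ and }(\{r,c\},c)\text{ is blocked}\},$$
computed with the current $I$. As long as some $r\in I$ has $|\Gamma(r)|\ge s$, move $r$ to $R$, move $\Gamma(r)$ to $J$, and set $r(c):=r$ for $c\in\Gamma(r)$. Each step removes more than $s$ elements from $I$, so $|R|\le s$ at the end.

Let $i:=|I|$, and let $\mathcal G$ be the set of free pairs contained in $I$. A pair in $I$ that is not in $\mathcal G$ is either absent from $\Z$ or of the form $\{r,c\}$ with $c\in\Gamma(r)$. Hence
\begin{equation}\label{eq:G}
|\mathcal G|\ge\binom i2-is-2m.
\end{equation}

Let $W:={\rm span}\{v_S:S\in\mathcal G\}$. We claim that the vectors $v_{\{r(c),c\}}-v_{\{r(c)\}}$, $c\in J$, are linearly independent modulo $W$. Suppose that
$$\sum_{c\in J}\gamma_c\big(v_{\{r(c),c\}}-v_{\{r(c)\}}\big)+\sum_{S\in\mathcal G}\alpha_Sv_S=0.$$
The vector associated with this dependency in Lemma~\ref{lem:dep} is
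$$\lambda=\sum_{c\in J}\gamma_ce_c+\sum_{S\in\mathcal G}\alpha_S1_S.$$
It vanishes on $R$, and $\lambda_c=\gamma_c$ for $c\in J$. The sets in $\mathcal G$ have no blocked incidences. At the incidences $(\{r(c)\},r(c))$ and $(\{r(c),c\},r(c))$, the product in Lemma~\ref{lem:dep} is zero. At the blocked incidence $(\{r(c),c\},c)$ it equals $\gamma_c^2\ge0$. So the lemma applies and gives $\gamma_c=0$ for all $c\in J$, as claimed.

It follows that
$$\kappa:=\dim W\le K-|J|\le(m-5s)-(m-i-s)=i-4s.$$
In particular $i\ge4s$, so $4m\le is$. Since $s>1$, \eqref{eq:G} yields
$$2|\mathcal G|\ge i^2-i-3is>i(i-4s)\ge(\kappa+1)\kappa.$$
The matrices $v_Sv_S^T$, $S\in\mathcal G$, lie in a space of dimension $\kappa(\kappa+1)/2$. They are therefore dependent.
\end{proof}

\begin{proposition}[{\bf Existence of an absorbed pair}]\label{prop:absorb}
In the setting \eqref{eq:local}, suppose that $K\le m-5\sqrt m$. Then there is a pair $p\subseteq E$ such that $y_p$ is absorbed by the vectors $y_S$ with $S\subseteq E$, $|S|\le2$ and $S\ne p$.
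\end{proposition}

\begin{proof}
Removing a pair from a family may destroy contractions, so we remove pairs until $X(\Z)$ stops shrinking.

Let $\Z_0$ consist of all $S\subseteq E$ with $|S|\le2$. For $t=0,1,\dots,2m$, Lemma~\ref{lem:count} gives a free pair $p_t$ of $\Z_t$ such that $v_{p_t}v_{p_t}^T$ is a linear combination of the matrices $v_Sv_S^T$ of the other free pairs of $\Z_t$. Put $\Z_{t+1}:=\Z_t\setminus\{p_t\}$.

By \eqref{eq:mono}, the spaces $X(\Z_t)$ decrease, and $\dim X(\Z_0)\le m+K\le2m$. So $X(\Z_{t+1})=X(\Z_t)$ for some $t\le2m$. For this $t$ let $p:=p_t$, and write
$$v_pv_p^T=\sum_{S\in\Z_{t+1}}\beta_Sv_Sv_S^T,$$
where $\beta_S=0$ unless $S$ is free in $\Z_t$. The matrix $\Delta:=\sum_S\beta_Sy_Sy_S^T-y_py_p^T$ has zero $v$-block, and its range lies in $X(\Z_t)=X(\Z_{t+1})$. Lemma~\ref{lem:dir}, applied to $\Z_{t+1}$, gives
$$\sum_{S\in\Z_{t+1}}(1+\eta\beta_S)y_Sy_S^T-\eta y_py_p^T\in\C$$
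for some $\eta>0$ with $\eta|\beta_S|\le1$ for all $S$. Add $\sum_{S\in\Z_{t+1}}(1-\eta\beta_S)y_Sy_S^T\in\C$ and divide by two. This shows that $y_p$ is absorbed by $(y_S)_{S\in\Z_{t+1}}$, and hence by the larger family in the statement.
\end{proof}

We can now prove the main result.

\begin{theorem}[{\bf Auxiliary variables versus cuts}]\label{thm:main}
Suppose that a gap-free reformulation of $\{0,1\}^n$ keeps the variables and has $k$ auxiliary variables and $M$ cuts. If $k\le n-5\sqrt n-1$, then
$$M\ \ge\ \frac1{2n^2}\Big(\frac32\Big)^{n-k-5\sqrt n}.$$
In particular, if all its constraints are equations, then $k>n-5\sqrt n-1$.
\end{theorem}

\begin{proof}
Let $m:=\lceil k+1+5\sqrt n\,\rceil\le n$, and split $[n]=E\cup D$ with $|E|=m$ and $|D|=n-m$. We return to the notation $y_S=(z_S,1)$ of Section 2.

Fix $B\subseteq D$. After reordering coordinates, the vectors $y_{B\cup S}$ with $S\subseteq E$ and $|S|\le2$ have the form \eqref{eq:local}. Here $v_S$ consists of the $x$-coordinates in $D$, the $k$ auxiliary coordinates, and the final $1$. The $x$-coordinates in $D$ do not depend on $S$, so $K\le k+1\le m-5\sqrt m$. Proposition~\ref{prop:absorb} gives a pair $p(B)\subseteq E$ such that $y_{B\cup p(B)}$ is absorbed by
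\begin{equation}\label{eq:fam}
\{y_{B\cup S}:S\subseteq E,\ |S|\le2,\ S\ne p(B)\}.
\end{equation}

For $A\subseteq D$ and a pair $p\subseteq E$, define
$$\sigma_{A,p}(x):=\sum_{i\in p}(1-x_i)-\sum_{i\in A}(1-x_i),\qquad f_{A,p}:=\sigma_{A,p}(\sigma_{A,p}-1).$$
Since $\sigma_{A,p}$ is an integer at binary points, $f_{A,p}$ is nonnegative on $\{0,1\}^n$. Its zero set is
$$\Z_{A,p}=\big\{S\subseteq[n]:|S\cap p|-|S\cap A|\in\{0,1\}\big\}.$$
For a cut $g$ and a pair $p$, put
$$\mathcal A_{g,p}:=\{A\subseteq D:g(z_S)=0\text{ for all }S\in\Z_{A,p}\},\qquad \mathcal B_{g,p}:=\{B\subseteq D:g(z_{B\cup p})\ne0\}.$$

Let $A,B\subseteq D$ be disjoint, and let $p=p(B)$. Then $\Z_{A,p}$ contains all the index sets in \eqref{eq:fam} but does not contain $B\cup p$. By Lemma~\ref{lem:gap}(b), $(A,B)\in\mathcal A_{g,p}\times\mathcal B_{g,p}$ for some cut $g$. So these $M\binom m2$ product sets cover all $3^{n-m}$ disjoint couples $(A,B)$.

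On the other hand, if $|A\cap B|=1$, then $B\cup p\in\Z_{A,p}$. Hence no product $\mathcal A_{g,p}\times\mathcal B_{g,p}$ contains such a couple. By the Kaibel--Weltge bound (Lemma~\ref{lem:KW}), each product contains at most $2^{n-m}$ disjoint couples. Therefore
$$M\binom m2\ge\Big(\frac32\Big)^{n-m}.$$
The theorem follows from $\binom m2\le n^2/2$ and $m<k+2+5\sqrt n$.
\end{proof}

\begin{remark}[{\bf Linear variables do not help}]
The theorem remains true if $F$ and the $g_j$ contain any number of further variables that are unrestricted in sign and occur only in linear terms. Indeed, $\Theta(u)>-\infty$ forces $L(\cdot,u)$ to be independent of them, so the proof of Lemma~\ref{lem:gap} is unchanged. Thus the cuts may come from an arbitrary linear extended formulation.
\end{remark}

\section{The Exact Threshold for Affine Reformulations}

Slack variables of linear inequalities are affine functions of $x$. For such reformulations, Example~\ref{ex:slack} cannot be improved by even one variable at subexponential cost.

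\begin{theorem}[{\bf One variable fewer}]\label{thm:affine}
Let $n\ge130$. Every affine gap-free reformulation of $\{0,1\}^n$ with $N\le2n-1$ variables has at least $2^{n/10-1}$ cuts.
\end{theorem}

\begin{proof}
Regard $z=(z_1,\dots,z_N)$ as an affine map on $\R^n$. It is nonnegative on $[0,1]^n$, so the zero set of each $z_j$ in this cube is empty or a face.

\medskip\noindent\emph{Step 1: a large face with a two-sided feasible direction.}
Call a facet of the cube \emph{missing} if it is not the zero set of any $z_j$, and let $\mu$ be the number of missing facets. Call $z_j$ \emph{thin} if its zero set is a nonempty face of codimension at least two. There are at most $N-(2n-\mu)\le\mu-1$ thin coordinates. In particular $\mu\ge1$.

Choose a random face $\Phi$ as follows. Independently for each $i$, fix $x_i=0$ with probability $\frac25$, fix $x_i=1$ with probability $\frac25$, and otherwise leave $x_i$ unfixed. Let $a$ be the number of missing facets that contain $\Phi$. Let $b$ be the number of thin coordinates whose zero set meets $\Phi$. Then $\mathbb E\,a=\frac25\mu$ and $\mathbb E\,b\le\frac9{25}\mu$. Since $a-b\le\mu$, the event $a>b$ has probability at least $\frac1{25}$. By Chernoff's bound, the event $\dim\Phi<n/10$ has probability at most $\exp(-n/40)<\frac1{25}$. So we can fix a face $\Phi$ with $a>b$ and $d:=\dim\Phi\ge n/10$.

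Since $a>b$, there is a vector $\lambda\ne0$ that is supported on the coordinates of these $a$ missing facets and is annihilated by the linear parts of these $b$ thin coordinates. Let $x$ be a vertex of $\Phi$ with $z_j(x)=0$. We claim that $z_j(x+\eta\lambda)=0$ for all $\eta$. This is clear if $z_j$ is thin or identically zero. Otherwise $z_j$ depends on a single variable $x_i$, and the facet through $x$ in coordinate $i$ is not missing, so $\lambda_i=0$. Consequently
\begin{equation}\label{eq:two}
z(x\pm\eta\lambda)\ge0\quad\text{for all vertices $x$ of $\Phi$ and all small $\eta>0$.}
\end{equation}
After reflecting and renumbering coordinates and scaling $\lambda$, we may assume that all fixed coordinates of $\Phi$ equal $0$ and that $\lambda_1=1$.

\medskip\noindent\emph{Step 2: many inequalities must occur as cuts.}
Let $A$ be a set of at least two unfixed coordinates, and put
$$\sigma(x):=x_1+\sum_{i\in A}x_i,\qquad f_A:=(\sigma-1)(\sigma-2).$$
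Then $f_A$ has minimum $0$ on $\{0,1\}^n$. Let $Z$ be its set of binary zeros. We claim that some $g_j\circ z$ agrees on $\{0,1\}^n$ with a negative multiple of $f_A$. Suppose not.

Choose distinct $p,q\in A$. For small $\eta\ge0$, let $\tau_i\in[0,\frac12]$ solve $\tau_i-\tau_i^2=2\eta^2\lambda_i^2$. For a quadratic function $\varphi$ on $\R^n$, define
$$\mathcal E_\eta(\varphi):=\sum_{x\in Z}\varphi(x)+\varphi(e_p+\eta\lambda)+\varphi(e_p+e_q-\eta\lambda)+\sum_{i:\,\lambda_i\ne0}\varphi(e_p+\tau_ie_i).$$
The map $z$ is nonnegative at all these points: two of them are covered by \eqref{eq:two}, and the others lie in the cube. Direct computation gives
$$\mathcal E_\eta(x_i^2-x_i)=0\ \text{ for all }i,\qquad \mathcal E_\eta(f_A)=2(\eta^2-\eta)+\tau_1^2-\tau_1=-2\eta.$$
By the first identity, $\mathcal E_\eta(\varphi)$ depends only on the values of $\varphi$ on $\{0,1\}^n$.

Consider $\varphi_j:=g_j\circ z$, which is nonpositive on $\{0,1\}^n$. If $\varphi_j$ does not vanish identically on $Z$, then $\mathcal E_0(\varphi_j)<0$, and so $\mathcal E_\eta(\varphi_j)<0$ for small $\eta$. If it does, then by Lemma~\ref{lem:clique} it is a multiple of $f_A$ on $\{0,1\}^n$. By our supposition the multiple is zero, so $\mathcal E_\eta(\varphi_j)=0$.

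Fix a small $\eta>0$, and let $F$ be the function associated with $f_A$ in Definition~\ref{def:ref}. For every $u\ge0$,
$$\mathcal E_\eta(1)\,\Theta(u)\le\mathcal E_\eta\big(L(z(\cdot),u)\big)\le\mathcal E_\eta(F\circ z)=\mathcal E_\eta(f_A)=-2\eta.$$
Thus $\sup(D_F)<0$, a contradiction. This proves the claim.

Different sets $A$ give functions $f_A$ that are not proportional on $\{0,1\}^n$. So there are at least $2^d-d-1\ge2^{d-1}\ge2^{n/10-1}$ cuts.
\end{proof}

\section{Application to Robust Binary QPs}

Let $\mathcal U\subset\R^n$ be nonempty and compact, and let $\rho\ge0$. Following \cite[Section 4]{CJL}, consider
$$(RP)\qquad\min_{x\in\{0,1\}^n}\ \max_{c\in\mathcal U,\ \|V\|_{\rm spec}\le\rho}\ \{x^T(A_0+V)x+c^Tx\}.$$
Its objective is $\phi_{A_0}(x)=x^T(A_0+\rho I)x+h(x)$, where $h(x):=\max_{c\in\mathcal U}c^Tx$. Call a reformulation \emph{gap-free for $(RP)$} if for every symmetric $A_0$ there is a quadratic $F$ with $F(z(x))=\phi_{A_0}(x)$ on $\{0,1\}^n$ and $\sup(D_F)=\min(RP)$. The reformulation may depend on $\mathcal U$ and $\rho$.

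If $\mathcal U$ is a polytope with $q$ vertices, the proof of \cite[Theorem 4.1]{CJL}, applied with the equations $x+s=e$, gives such a reformulation with $k=n+q+4$ and no cuts. For $q=o(n)$, the next theorem shows that this is asymptotically optimal among reformulations that keep the variables and have $2^{o(n)}$ cuts.

\begin{theorem}[{\bf Robust binary QP: auxiliary variables versus cuts}]\label{thm:robust}
Suppose that a reformulation is gap-free for $(RP)$, keeps the variables, and has $k\le n-5\sqrt n-1$ auxiliary variables. Then it has at least $(3/2)^{n-k-5\sqrt n}/(2n^2)$ cuts.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses gap-freeness only through Lemma~\ref{lem:gap}(b), so it suffices to establish the conclusion of that lemma. Let $f$, $\Z$ and $U$ be as there, and suppose that the required cut does not exist. Then \eqref{eq:gap} holds with an $\eta$ that does not depend on $F$.

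For $t>0$ choose $A_0$ with $x^T(A_0+\rho I)x=t(f(x)-f(0))$ on $\{0,1\}^n$. This is possible because $x_i=x_i^2$ there. We have $\min(RP)\ge h_*-tf(0)$, where $h_*$ is the minimum of $h$ on $\{0,1\}^n$. Substituting into \eqref{eq:gap} and cancelling the terms in $f(0)$ gives
$$t\eta f(x_U)\le\sum_{S\in\Z}h(x_S)-\eta h(x_U)-(|\Z|-\eta)h_*.$$
Since $f(x_U)>0$, this fails for large $t$.
\end{proof}

\section{Appendix: Technical Facts and Related Links}

\noindent{\large\bf Two known facts.} The first is the combinatorial core of \cite{KW}. The second expresses the facet property of Padberg's clique inequalities \cite{P89}. We include the short proofs for completeness.

\begin{lemma}[{\bf Kaibel and Weltge}]\label{lem:KW}
Let $\mathcal R$ be a set of couples $(A,B)$ of disjoint subsets of a finite set $D$. Suppose that $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R$. Then $|\mathcal R|\le2^{|D|}$.
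\end{lemma}

\begin{proof}
We use induction on $|D|$, the case $D=\emptyset$ being clear. Fix $c\in D$. Let $\mathcal R_1$ consist of the $(A,B)\in\mathcal R$ for which either $c\in A$, or $c\notin A\cup B$ and $(A\cup\{c\},B)\notin\mathcal R$. Define $\mathcal R_2$ in the same way with the roles of $A$ and $B$ exchanged.

The couples $(A\cup\{c\},B)$ and $(A,B\cup\{c\})$ cannot both lie in $\mathcal R$, so $\mathcal R=\mathcal R_1\cup\mathcal R_2$. On each $\mathcal R_i$, deleting $c$ is injective and does not change the intersections $A\cap B'$. Hence $|\mathcal R_i|\le2^{|D|-1}$.
\end{proof}

\begin{lemma}[{\bf Clique inequalities}]\label{lem:clique}
Let $C\subseteq[n]$ with $|C|\ge3$, and let $\sigma(x)=\sum_{i\in C}x_i$. Suppose that a quadratic function $\varphi$ vanishes at all binary points with $\sigma(x)\in\{1,2\}$. Then $\varphi$ is a multiple of $(\sigma-1)(\sigma-2)$ on $\{0,1\}^n$.
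\end{lemma}

\begin{proof}
On binary points write $\varphi=\varphi_0+\sum_i\varphi_ix_i+\sum_{\{i,j\}}\varphi_{ij}x_ix_j$. Let $i,j\in C$ and $r,s\notin C$ be distinct. The points $e_i$ and $e_i+e_j$ give $\varphi_i=-\varphi_0$ and $\varphi_{ij}=\varphi_0$. The points $e_i+e_r$ and $e_i+e_j+e_r$ then give $\varphi_{jr}=\varphi_r=0$. Finally, $e_i+e_r+e_s$ gives $\varphi_{rs}=0$. Thus $\varphi=\frac12\varphi_0(\sigma-1)(\sigma-2)$ on $\{0,1\}^n$.
\end{proof}

\noindent{\large\bf Links with completely positive relaxations.} Write $F(z)=(z,1)^TQ_0(z,1)$ and $g_j(z)=(z,1)^TQ_j(z,1)$. The completely positive relaxation of $(P_F)$ is
$$(CP_F)\qquad\inf\{{\rm Tr}(Q_0Y):Y\in\C,\ Y_{N+1,N+1}=1,\ {\rm Tr}(Q_jY)\le0,\ j=1,\dots,\ell\},$$
and $\sup(D_F)\le\inf(CP_F)\le\inf(P_F)$; see \cite{B15}.

Our proofs exhibit feasible points of $(CP_F)$. In Lemma~\ref{lem:gap} the point is $Y_\eta/(|\Z|-\eta)$, with $Y_\eta$ as in \eqref{eq:Y}. In Theorem~\ref{thm:affine} it is the average of $(z(x),1)(z(x),1)^T$ over the points defining $\mathcal E_\eta$. So all three theorems remain true when $\sup(D_F)$ is replaced by $\inf(CP_F)$ in the definitions of gap-freeness, which is a weaker hypothesis.

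\section{Conclusion and Future Work}

The slack variables that secure assumption (RA) cannot be traded for a moderate number of objective-independent constraints. Among gap-free reformulations that keep the $n$ binary variables, saving a fixed fraction of them costs exponentially many cuts, however the auxiliary variables are chosen. Among affine reformulations, saving one already does.

Three questions remain open. First, we do not know whether the term $5\sqrt n$ in Theorem~\ref{thm:main} is needed, or whether nonlinear auxiliary variables can save even one dimension at polynomial cost. Second, our theorems do not cover reformulations that are neither affine nor keep the variables. Third, we prove that a duality gap exists but do not bound its size. A quantitative form of Proposition~\ref{prop:absorb} would be a first step towards lower bounds for approximate duality.

\end{document}
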